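# On the optimal rate of Wasserstein distributionally robust estimation with bounded unimodal objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wasserstein distributionally robust optimization for losses that are bounded, lower semicontinuous and quasi-convex in a $d$-dimensional decision. Mode estimation with a unimodal kernel is the motivating case. Exact empirical solutions can have constant regret at arbitrarily large sample sizes, already in dimension three. We show that one randomized convex projection of a near-optimal empirical solution has excess robust risk $O(\sqrt{\alpha d/n}+d/n)$, where $\alpha$ is the optimal robust risk. The bound holds for every Wasserstein order, radius and distribution, and it is minimax optimal over this class of losses. For the $\infty$-Wasserstein distance we also find the minimax rate at each value of $\alpha$ and, when the near-minimizers form a bounded set, the limit law of the optimal value. Optimal rates for convex chance-constrained programs and for proper agnostic learning of halfspaces follow.

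**Keywords:** Mode estimation, DRO, Wasserstein distance, quasi-convexity, chance constraints

## 1. Introduction

Distributionally robust optimization (DRO) replaces an empirical average by its extreme value over a Wasserstein ball. Fonseca, Avella Medina and Junca (2024) brought this method to mode estimation. They treat the maximization of a kernel density estimator as a stochastic program, robustify it with the $\infty$-Wasserstein distance, and obtain the rate $(\log n/n)^{1/(d+4)}$ at a quadratic peak. Their proof rests on uniform convergence over Euclidean balls. Other unimodal kernels are handled by taking the bandwidth much smaller than the Wasserstein radius, so that the robustified kernel is almost the indicator of a ball.

Their objective is unusual for DRO. It is neither concave nor continuous, and its domain is unbounded. However, each summand is unimodal in the decision, and robustification preserves this property. We ask whether boundedness and unimodality suffice for an optimal statistical theory.

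For the empirical solution itself the answer is no (Proposition 2). After one additional convex program it is yes. Let the loss take values in $[0,1]$, be lower semicontinuous, and be quasi-convex in $x\in\mathbb R^d$. Let $R$ be the population robust risk and $\alpha=\inf R$. From any near-optimal empirical solution we construct $\hat x$ with
$$R(\hat x)-\alpha\le C\left(\sqrt{\frac{\alpha\,(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right)$$
with probability at least $1-\delta$ (Theorem 8). The constant is universal. In particular, it does not depend on the order $p\in[1,\infty]$, the radius, the transport norm or the dimension of the data. For $p=\infty$ and $V=1-\alpha$, the minimax regret for the hardest loss in this class is of order
$$\Psi(V):=\min\left\{V,\ \sqrt{\frac{d\,V\log(1/V)}{n}}+\frac dn\right\}\tag{1}$$
for all $n$, $d$ and $V$ (Theorem 9). Small $V$ is the regime of mode estimation. Small $\alpha$ is the regime of chance constraints and classification, and there the rate has no logarithm.

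Uniform convergence fails for these losses, so the proof needs a substitute. We show that the *near-optimal* decisions always have the metric entropy of a $d$-dimensional ball (Lemma 5). Helly's theorem approximates any decision from one side. If the decision is nearly optimal, the approximation cannot be much better than it, and so it is accurate from both sides.

### 1.1. Related literature

**DISTRIBUTIONALLY ROBUST OPTIMIZATION**

The finite sample guarantees of Esfahani and Kuhn (2018) deteriorate with the dimension of the data. Root-$n$ guarantees were obtained by Lee and Raginsky (2018), Gao (2023), Azizian et al. (2023) and Le and Malick (2025). They require a bound on the entropy or Rademacher complexity of the loss class, together with regularity conditions. They allow losses that are not quasi-convex, but their complexity terms cannot be controlled uniformly over our class. Chao and Dobriban (2023) study a different question, estimation from samples contaminated in Wasserstein distance.

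**CHANCE CONSTRAINTS AND SAMPLE COMPRESSION**

The closest results concern indicator losses of random convex constraints (Luedtke and Ahmed, 2008; Calafiore, 2010; Campi and Garatti, 2011). For $n\alpha\gg d$, the sampling-and-discarding bound of Campi and Garatti gives an excess violation probability of order $\sqrt{\alpha d\log(n\alpha/d)/n}$. Romao et al. (2023) avoid the combinatorial factor behind this logarithm for one particular discarding rule, which need not give a near-optimal cost. We remove the logarithm for optimal discarding.

This does not follow from the size of a compression set, since general agnostic compression schemes must pay a logarithm (Hanneke and Kontorovich, 2019). Nor does it follow from finite VC dimension, since on some VC classes every proper learner pays a factor $\sqrt{\log(1/\alpha)}$ (Hanneke et al., 2024). For halfspaces with $\alpha=0$, Bousquet et al. (2020) proved that the support vector machine attains $d/n$. Corollary 13 extends this to every $\alpha$.

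**MODE ESTIMATION**

Kernel and densest-ball estimators go back to Parzen (1962) and Chernoff (1964). Optimal rates for the location of the mode under local assumptions on a density appear in Tsybakov (1990), Dasgupta and Kpotufe (2014) and Arias-Castro et al. (2022). We assume no density and measure regret in the kernel objective. VC theory is not available for general norms and kernels, because the translates of a convex body in $\mathbb R^3$ can shatter arbitrarily large sets (Naiman and Wynn, 1993).

**Notation:** The sample $X_1,\dots,X_n$ is i.i.d. with law $P$ and empirical measure $P_n$. We write $Pf=\int f\,dP$, $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines, and $\delta\in(0,1)$. We set $\Psi(0)=0$.

## 2. Preliminaries on Wasserstein distributionally robust optimization

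The data take values in a separable Banach space $(\Xi,\|\cdot\|)$. For $p\in[1,\infty]$, the distance $W_p(P,Q)$ is the infimum of the $L_p$ norm of $\|X-Y\|$ over all couplings of $X\sim P$ and $Y\sim Q$. Decisions lie in a nonempty closed convex set $\mathbb X\subseteq\mathbb R^d$.

**Assumption 2.1** *The loss $F:\mathbb X\times\Xi\to[0,1]$ is jointly lower semicontinuous, and $\{x:F(x,z)\le u\}$ is convex for all $z$ and $u$.*

The radius is $\varepsilon>0$. For $p=\infty$ we also allow $\varepsilon=0$, which gives the sample average approximation. Define
$$R(x)=\sup_{W_p(Q,P)\le\varepsilon}QF(x,\cdot),\qquad R_n(x)=\sup_{W_p(Q,P_n)\le\varepsilon}QF(x,\cdot),$$
and put $\alpha=\inf_{\mathbb X}R$ and $\alpha_n=\inf_{\mathbb X}R_n$. The *regret* of $x$ is $R(x)-\alpha$. For $\lambda\in[0,1]$ let
$$F^\varepsilon(x,z)=\sup_{\|v\|\le\varepsilon}F(x,z+v),\qquad F_\lambda(x,z)=\sup_{v\in\Xi}\big\{F(x,z+v)-\lambda(\|v\|/\varepsilon)^p\big\}.$$

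**Theorem 1 (Duality)** *Under Assumption 2.1, $R(x)=PF^\varepsilon(x,\cdot)$ if $p=\infty$, and*
$$R(x)=\inf_{\lambda\in[0,1]}\{\lambda+PF_\lambda(x,\cdot)\}$$
*if $p<\infty$. The same formulas hold for $R_n$ with $P_n$ in place of $P$.*

For $p<\infty$ this is the strong duality theorem of Gao and Kleywegt (2023, Theorem 1); see also Blanchet and Murthy (2019). We have rescaled the multiplier, and values $\lambda>1$ can be dropped because $0\le F\le1$. For $p=\infty$, lower semicontinuity lets us restrict $v$ to a countable dense subset of the ball, so a nearly optimal displacement can be chosen measurably.

Suprema preserve quasi-convexity and lower semicontinuity. Hence $F^\varepsilon$ and $F_\lambda$ satisfy Assumption 2.1. Moreover, $F_\lambda(x,z)$ is nonincreasing in $\lambda$ and lower semicontinuous in $(x,\lambda,z)$.

## 3. Mode estimation as a quasi-convex problem

Call $K:\mathbb R^d\to[0,1]$ a *unimodal kernel* if it is upper semicontinuous and has convex superlevel sets. Let $\mathbb X=\Xi=\mathbb R^d$, with any transport norm, and let $h>0$.

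**Example 1 (Largest kernel estimate)** Up to normalization, the objective of Fonseca et al. (2024) is
$$\widehat\Pi(x)=\sup_{W_\infty(Q,P_n)\le\varepsilon}\mathbb E_{Y\sim Q}\,K\Big(\frac{Y-x}{h}\Big)=\frac1n\sum_{i=1}^nG(X_i-x),\qquad G(y)=\max_{\|v\|\le\varepsilon}K\Big(\frac{y+v}{h}\Big).$$
Its population version is $\Pi(x)=\mathbb E\,G(X-x)$. The set $\{G\ge u\}$ is the Minkowski sum of $h\{K\ge u\}$ and a closed ball, so $G$ is a unimodal kernel. Maximizing $\Pi$ is therefore the problem of Section 2 with $F(x,z)=1-G(z-x)$, $p=\infty$ and radius zero.

**Example 2 (Smallest kernel estimate)** The loss $F(x,z)=1-K((z-x)/h)$ satisfies Assumption 2.1. For any $p$, minimizing $R$ finds the point whose smoothed density is largest in the worst case over the Wasserstein ball.

Solving the empirical problem is not enough.

**Proposition 2** *For every $n\ge16$ there are a compactly supported unimodal kernel on $\mathbb R^3$ and a distribution $P$ with the following property. For $h=1$ and all sufficiently small $\varepsilon\ge0$, with probability at least $3/4$, every maximizer $x\in\mathbb R^3$ of $\widehat\Pi$ satisfies $\Pi(x)\le\sup\Pi-1/2$.*

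We therefore add a projection step.

**The estimator for $p=\infty$.** Let $\tilde x\in\mathbb X$ be any measurable function of the sample, with optimization gap $g=R_n(\tilde x)-\alpha_n$. Draw $U_1,\dots,U_n$ independently and uniformly from $(0,1)$, and let $I=\{i:F^\varepsilon(\tilde x,X_i)\le U_i\}$. Put
$$\hat x=\arg\min\big\{|x|:\ x\in\mathbb X,\ F^\varepsilon(x,X_i)\le U_i\text{ for all }i\in I\big\}.\tag{2}$$

**The estimator for $p<\infty$.** Let $(\tilde x,\tilde\lambda)\in\mathbb X\times[0,1]$ be any measurable function of the sample, with gap $g=\tilde\lambda+P_nF_{\tilde\lambda}(\tilde x,\cdot)-\alpha_n$. Draw the $U_i$ uniformly from $(0,2)$, and let $I=\{i:F_{\tilde\lambda}(\tilde x,X_i)\le U_i\le2-\tilde\lambda\}$. Put $\hat\lambda=\min\{1,\min_{i\in I}(2-U_i)\}$ and
$$\hat x=\arg\min\big\{|x|:\ x\in\mathbb X,\ F_{\hat\lambda}(x,X_i)\le U_i\text{ for all }i\in I\big\}.\tag{3}$$

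Both feasible sets are closed, convex and contain $\tilde x$. For an indicator loss, (2) is deterministic and does not increase $R_n$, so it only breaks ties when $g=0$. Finding $\tilde x$ remains a nonconvex problem, and we make no claim about its computational cost.

## 4. Optimal estimation

We first treat indicator losses, which include the uniform kernel. The thresholds $U_i$ then reduce general losses to this case.

### 4.1. Analysis of indicator losses

Let $\mathcal Y$ be a Borel subset of a Euclidean space with a total order $\prec$, and let $\mathcal Z$ be a Polish space of constraints. Each $y\in\mathcal Y$ either satisfies or violates each $z\in\mathcal Z$. The indicator of violation, $e_y(z)$, is assumed jointly Borel. A finite list of constraints is *feasible* if some $y$ satisfies all its entries.

**Definition 3** *This is a constraint system of dimension $k\ge1$ if every feasible list $T$ has a $\prec$-least solution $L(T)$, the map $L$ is Borel, and $L(T)=L(B)$ for some sublist $B$ of $T$ with at most $k$ entries. We call $B$ a basis. A vertex of a list $S$ is a point $L(T)$, where $T$ is a feasible sublist of $S$.*

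Closed convex constraints in $\mathbb R^d$ give $k=d$ by Helly's theorem (Lemma 14). Fix a system of dimension $k$. Let $Z_1,\dots,Z_n$ be i.i.d. constraints with law $\mu$ and empirical measure $\mu_n$, and set
$$r(y)=\mu e_y,\qquad r_n(y)=\mu_ne_y,\qquad\rho(y,y')=\mu|e_y-e_{y'}|.$$
A set is *$\eta$-separated* if its pairwise distances exceed $\eta$.

The first lemma is the counting argument of Clarkson and Shor (1989); see also Matoušek (1995).

**Lemma 4** *For $q\ge0$, a finite list has at most $(e(1+q/k))^k$ distinct vertices that violate at most $q$ of its entries.*

The next lemma is the main new step.

**Lemma 5** *Suppose that $r\ge\beta\ge0$ on $\mathcal Y$, and let $\mathcal F_\eta=\{y:r(y)\le\beta+\eta\}$ for $\eta>0$. Every subset of $\mathcal F_\eta$ that is $4\eta$-separated for $\rho$ has at most $(202(\beta+\eta)/\eta)^k$ elements.*

Lemma 5 controls $\mathcal F_\Delta$ only at scales above $\Delta$. Below that scale we use the fact that our estimator is a vertex.

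**Lemma 6** *Let $(D_y)_{y\in\mathcal Y}$ be a jointly Borel family of subsets of $\mathcal Z$. Let $a>0$, $t\ge1$ and $H=k\log(e(1+5an/k))$. With probability at least $1-4e^{-t}$, every vertex $y$ of $(Z_1,\dots,Z_n)$ with $\max\{r(y),r_n(y)\}\le a$ satisfies*
$$\big|\sqrt{\mu_n(D_y)}-\sqrt{\mu(D_y)}\big|\le3\sqrt{(H+t)/n}.$$

The logarithm in $H$ will multiply only the variance at the finest scale, and so it disappears from the final bound.

**Theorem 7** *Suppose that $r\ge\beta$ on $\mathcal Y$, where $\beta\in[0,1)$. Put*
$$v=\min\{\beta,1-\beta\},\qquad\kappa=k\log\frac e{1-\beta}+\log\frac1\delta,\qquad\psi_0=\sqrt{\frac{v\kappa}n}+\frac\kappa n.$$
*With probability at least $1-\delta$, every vertex $y$ of $(Z_1,\dots,Z_n)$ satisfies*
$$r(y)-\beta\le2\,(r_n(y)-\beta)+C\psi_0.$$

### 4.2. General losses and Wasserstein orders

Our main result is the following.

**Theorem 8** *Let Assumption 2.1 hold, let $p\in[1,\infty]$, and let $\hat x$ be given by (2) or (3). For every $P$ and $n$, with probability at least $1-\delta$,*
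$$R(\hat x)-\alpha\le3g+C\psi\qquad\text{and}\qquad|\alpha_n-\alpha|\le C\psi,\tag{4}$$
*where*
$$\psi=\psi(\alpha):=\sqrt{\frac{\alpha\,(d+\log(1/\delta))}n}+\frac{d+\log(1/\delta)}n.$$
*If $p=\infty$, $\alpha>1/2$ and $n>2d$, then (4) also holds with $\psi$ replaced by $\sqrt{\bar V\kappa/n}+\kappa/n$, where $\bar V=\max\{1-\alpha,d/n\}$ and $\kappa=d\log(e/\bar V)+\log(1/\delta)$.*

The second inequality in (4) concerns the unmodified DRO value. Together, the two show that $\alpha_n+3g+C\psi$ bounds the risk of $\hat x$ under every distribution within distance $\varepsilon$ of $P$.

**Theorem 9** *Let $n,d\ge1$, fix the radius $\varepsilon$, and consider losses satisfying Assumption 2.1.*

*(i) If $p=\infty$ and $g\le1/n$, then $\mathbb E\,R(\hat x)-\alpha\le C\Psi(1-\alpha)$.*

*(ii) Let $p=\infty$ and $V\in(0,1]$. There is a loss such that every estimator, possibly randomized, has regret at least $c\Psi(V)$ with probability at least $1/8$ under some $P$ with $\alpha=1-V$. For $V\ge1/4$ the problem can be taken to be that of finding the densest Euclidean ball.*

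*(iii) Let $p<\infty$ and $\tau\in(0,1]$. There is a loss such that every estimator has regret at least $c\min\{1,\sqrt{\tau d/n}+d/n\}$ with probability at least $1/8$ under some $P$ with $\alpha\le\tau$.*

Lemma 5 also yields a limit law. It has the form found by Shapiro (1991) for Lipschitz objectives, but requires no continuity or Donsker assumption.

**Theorem 10** *Let Assumption 2.1 hold with $p=\infty$, and keep $F$, $P$ and $\varepsilon$ fixed. Suppose that $\{R\le\alpha+\Delta\}$ is bounded for some $\Delta>0$. Then $\mathcal M=\arg\min R$ is nonempty and*
$$\sqrt n\,(\alpha_n-\alpha)\ \xrightarrow{\ \mathrm{law}\ }\ \inf_{x\in\mathcal M}\mathbb G(x).$$
*Here $\mathbb G$ is a centered Gaussian process with covariance $\operatorname{Cov}(F^\varepsilon(x,X),F^\varepsilon(y,X))$. Its paths are uniformly continuous for the pseudometric $P|F^\varepsilon(x,\cdot)-F^\varepsilon(y,\cdot)|$.*

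### 4.3. Modes, chance constraints and halfspaces

Theorem 9(i) applies directly to Example 1.

**Corollary 11** *In Example 1, let $V=\sup\Pi$ and $g\le1/n$. For every unimodal kernel, transport norm, bandwidth, radius and distribution,*
$$V-\mathbb E\,\Pi(\hat x)\le C\Psi(V)\le C\sqrt{d/n}.$$

To compare with Fonseca et al. (2024), fix $d$, the norm, a compactly supported $K$ that is positive near the origin, and a density with mode $x^*$ satisfying their quadratic peak condition (their Assumption 4.1). In this paragraph constants depend on these choices. For small $b=h+\varepsilon$, the function $G$ is supported in a ball of radius $Cb$ and $\int G\asymp b^d$. Hence $V\asymp b^d$ and
$$V-\Pi(x)\ge cb^d\big(\min\{|x-x^*|^2,1\}-Cb^2\big).$$
With $b\asymp(\log n/n)^{1/(d+4)}$, Corollary 11 gives $|\hat x-x^*|=O_P(b)$. This is their rate, with no restriction on $h/\varepsilon$.

For chance constraints, let $F$ indicate the violation of a random closed convex constraint. Let $\mathbb X$ be compact and let $J:\mathbb X\to\mathbb R$ be a continuous convex cost. Order $\mathbb X$ by $J$, then by Euclidean norm, then lexicographically.

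**Corollary 12** *In this setting let $F$ take values in $\{0,1\}$ and satisfy Assumption 2.1. Let $p=\infty$, $\varepsilon\ge0$ and $\tau\in(0,1/2]$, and suppose that $\{R\le\tau\}\ne\emptyset$. Put $\zeta=\sqrt{2\tau\log(2/\delta)/n}+\log(2/\delta)/n$. With probability at least $1-\delta$, the set $\{R_n\le\tau+\zeta\}$ has a least element $\hat x$, and*
$$J(\hat x)\le\min\{J(x):R(x)\le\tau\},\qquad R(\hat x)\le\tau+C\psi(\tau).$$

For fixed $\delta<1/8$ the excess violation is of optimal order, by Theorem 9(ii) with $J=0$.

Finally, for a labeled example $(A,Y)\in\mathbb R^d\times\{\pm1\}$, let $\operatorname{err}(x)=\mathbb P(Y\langle x,A\rangle\le0)$.

**Corollary 13** *Let $\tilde x$ minimize the training error. Let $\hat x$ be the shortest vector with $Y_i\langle\hat x,A_i\rangle\ge1$ on all examples that $\tilde x$ classifies correctly. With $\tau=\inf\operatorname{err}$, we have $\operatorname{err}(\hat x)\le\tau+C\psi(\tau)$ with probability at least $1-\delta$.*

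Thus empirical risk minimization over halfspaces, followed by a hard-margin support vector machine, avoids the factor $\sqrt{\log(1/\tau)}$. The rate matches the classical lower bound for classes of VC dimension $d$ (Devroye et al., 1996, Chapter 14).

## Appendix A. Auxiliary lemmas and proofs

We begin with two standard facts, in the forms that we need.

**Lemma 14** *Let $F$ satisfy Assumption 2.1, and say that $x\in\mathbb X$ satisfies $(z,u)$ if $F(x,z)\le u$. Let either $J=0$, or $J$ be continuous and convex with $\mathbb X$ compact. Order $\mathbb X$ by $J$, then by $|x|$, then lexicographically. This is a constraint system of dimension $d$.*

**Proof** The solutions of a feasible list $T$ form a closed convex set, on which the pair $(J(x),|x|)$ has a unique lexicographic minimizer $L(T)$. The map $L$ is Borel because the satisfaction relation is closed and $\mathbb X$ is $\sigma$-compact.

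Let $D$ be the set of points of $\mathbb X$ whose pair is strictly smaller than that of $L(T)$. It is convex and contains no solution of $T$. By Helly's theorem, some subfamily of at most $d+1$ sets, taken from $D$ and the constraint sets, has empty intersection. This subfamily includes $D$ because $T$ is feasible. Its other members form a basis. ■

**Lemma 15** *Let $0<\Delta\le w\le a$, $t\ge1$ and $n\Delta\ge k\log(ea/\Delta)+t$. Let $\mathcal G$ be a class of $[0,1]$-valued functions that is $4\Delta$-separated in $L_1(\mu)$. Suppose that for all $\eta\in[\Delta,a]$, its $4\eta$-separated subsets have at most $(404a/\eta)^k$ elements. Then, with probability at least $1-e^{-t}$, all $f,f'\in\mathcal G$ with $\mu|f-f'|\le4w$ satisfy*
$$|(\mu_n-\mu)(f-f')|\le C\sqrt{w\,(k\log(ea/w)+t)/n}.$$

**Proof** Let $\eta_j=\max\{2^{-j}w,\Delta\}$ for $0\le j\le N$, where $N$ is the first index with $\eta_N=\Delta$. Take maximal $4\eta_j$-separated subsets $\mathcal G_j$, so that $\mathcal G_N=\mathcal G$. Let $\pi_jf$ be a nearest point to $f$ in $\mathcal G_j$.

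Then $f-f'$ is a signed sum of the link $\pi_0f-\pi_0f'$ at level $0$ and the links $\pi_jf-\pi_{j-1}f$ and $\pi_jf'-\pi_{j-1}f'$ at levels $j\ge1$. At level $j$ there are at most $(404a/\eta_j)^{2k}$ possible links. Each is bounded by $1$ and has second moment at most $12\eta_j$.

Put $u_j=2k\log(404a/\eta_j)+t+j+2$. Since $j\le1+\log_2(a/\eta_j)$, the assumption on $n\Delta$ gives $u_j\le Cn\eta_j$. By Bernstein's inequality, outside an event of probability $\sum_j2e^{-t-j-2}\le e^{-t}$, every link at level $j$ deviates by at most $C\sqrt{\eta_ju_j/n}$. Sum over $j$, using $\eta_j\le2^{1-j}w$ and $u_j\le C(j+1)(k\log(ea/w)+t)$. ■

**Proof of Lemma 4** Keep each entry independently with probability $\theta=k/(k+q)$. Let $y=L(B)$ be a vertex with at most $q$ violations, where $B$ has at most $k$ entries. With probability at least $\theta^k(1-\theta)^q\ge\theta^ke^{-k}$, all of $B$ is kept and no entry violated by $y$ is kept. On this event $y$ is the least solution of the kept list. The events for distinct vertices are therefore disjoint, and there are at most $(e/\theta)^k$ of them. ■

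**Proof of Lemma 5** As in Dudley (1978), we bound a packing by random sampling. Running a learner on subsamples to obtain a cover is an idea of Hopkins et al. (2022).

We may assume $\eta<1$. Let $\mathcal S\subseteq\mathcal F_\eta$ be finite and $4\eta$-separated. Draw $m=\lceil8k/\eta\rceil\le9k/\eta$ independent constraints. For $y\in\mathcal S$, let $y'$ be the least solution of the drawn constraints that $y$ satisfies, and put
$$\omega_y=\mu\{z:\ y\text{ satisfies }z\text{ and }y'\text{ violates }z\}.$$

We bound $\mathbb E\,\omega_y$ by the leave-one-out argument of Gärtner and Welzl (2001) and Calafiore and Campi (2005). Draw one more constraint. Let $T$ list those of the $m+1$ constraints that $y$ satisfies, and fix a basis of $T$. Deleting an entry outside the basis does not change $L(T)$. Hence at most $k$ entries of $T$ are violated by the least solution of the others. By exchangeability, $\mathbb E\,\omega_y\le k/(m+1)\le\eta/8$.

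Apply Markov's inequality twice. With probability at least $1/2$, both $\omega_y\le\eta/2$ and $y$ violates at most $q=4m(\beta+\eta)$ of the $m$ constraints. On this event $y'$ is a vertex with at most $q$ violations. Moreover, since $r(y')\ge\beta$,
$$\rho(y,y')=2\omega_y+r(y)-r(y')\le2\eta.$$

Some realization has these properties for at least half of the points of $\mathcal S$. On those points $y\mapsto y'$ is injective, by separation. Lemma 4 gives
$$\#\mathcal S\le2\big(e(1+36(\beta+\eta)/\eta)\big)^k\le(202(\beta+\eta)/\eta)^k.\qquad■$$

**Proof of Lemma 6** We use symmetrization for relative deviations (Anthony and Shawe-Taylor, 1993), with Lemma 4 in place of the growth function.

Suppose that the conclusion fails, and select an offending vertex $y$. Let $\mu_n'$ be the empirical measure of an independent sample $Z_1',\dots,Z_n'$. Conditionally on the first sample,
$$\mathbb E\,\mu_n'e_y\le a,\qquad\mathbb E\big(\sqrt{\mu_n'(D_y)}-\sqrt{\mu(D_y)}\big)^2\le1/n.$$
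So with conditional probability at least $1/2$ we have both $\mu'_ne_y\le4a$ and $|\sqrt{\mu_n'(D_y)}-\sqrt{\mu(D_y)}|\le2/\sqrt n$.

In that case $y$ is a vertex of the pooled list with at most $5an$ violations. Since $H+t\ge2$, the counts $N=n\mu_n(D_y)$ and $N'=n\mu_n'(D_y)$ satisfy $|\sqrt N-\sqrt{N'}|>\sqrt{2(H+t)}$, and hence
$$|N-N'|>\sqrt{2(H+t)(N+N')}.\tag{5}$$

Now swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. The set of vertices of the pooled list with at most $5an$ violations is unchanged, and it has at most $e^H$ elements by Lemma 4. For each of them, $N-N'$ is a Rademacher sum whose squared coefficients add up to at most $N+N'$. By Hoeffding's inequality, (5) has probability at most $2e^{-H-t}$. The original failure probability is thus at most $4e^{-t}$. ■

**Proof of Theorem 7** Let $M\ge M_0$, where $M_0$ is a large universal constant. Put
$$\Delta=M\psi_0,\qquad a=\beta+\Delta,\qquad w=v+\Delta,\qquad t=\sqrt M\,\kappa,$$
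and let $H$ be as in Lemma 6. We claim that, with probability at least $1-11e^{-t}$,
$$r(y)-r_n(y)\le\Delta/4\quad\text{for every vertex }y\in\mathcal F_\Delta.\tag{6}$$
We may assume that $\mathcal F_\Delta$ is nonempty.

*Size of the parameters.* We have $1\le a/w\le1/(1-\beta)$. Let $u=n\Delta/k$, so that $u\ge M$. Since $nv\kappa\le(n\psi_0)^2$ and $\kappa\ge k$, we have $nv/k\le u^2$. Therefore $an/k\le2u^2/(1-\beta)$, and
$$H\le\kappa+k\log(11u^2)\le\kappa+Ck\sqrt u.$$
Both $t$ and $k\sqrt u$ are at most $n\Delta/\sqrt M$. Hence, for large $M_0$,
$$H+t\le Cn\Delta/\sqrt M\le n\Delta.\tag{7}$$
Also $k\log(ea/\Delta)\le H$, because $\Delta\ge k/n$.

*Scales above $\Delta$.* Let $\mathcal N$ be a maximal $4\Delta$-separated subset of $\mathcal F_\Delta$. It is finite by Lemma 5. For $\eta\in[\Delta,a]$ we have $\mathcal N\subseteq\mathcal F_\eta$ and $\beta+\eta\le2a$. Thus Lemma 5 and (7) verify the hypotheses of Lemma 15 for $\{e_y:y\in\mathcal N\}$.

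Every $y\in\mathcal F_\Delta$ has $r(y)\le a$ and $1-r(y)\le1-\beta$, and $\min\{a,1-\beta\}\le w$. So $\mathcal N$ has diameter at most $2w$, and each $e_y$ has variance at most $w$. Apply Bernstein's inequality at one point of $\mathcal N$ and Lemma 15 to the differences. Since $k\log(ea/w)\le\kappa\le t\le nw$, with probability at least $1-3e^{-t}$,
$$\max_{y\in\mathcal N}|r(y)-r_n(y)|\le C\sqrt{wt/n}\le C\big(M^{1/4}\psi_0+M^{-1/4}\Delta\big)\le CM^{-1/4}\Delta.\tag{8}$$

*Scales below $\Delta$.* For $y\in\mathcal F_\Delta$, let $\pi y$ be the first point of $\mathcal N$ within distance $4\Delta$. Apply Lemma 6 to the two families $\{e_y>e_{\pi y}\}$ and $\{e_y<e_{\pi y}\}$, taken to be empty for $y\notin\mathcal F_\Delta$. All these sets have measure at most $4\Delta$. By (7), with probability at least $1-8e^{-t}$, every vertex $y\in\mathcal F_\Delta$ with $r_n(y)\le a$ satisfies
$$|(\mu_n-\mu)(e_y-e_{\pi y})|\le C\sqrt{\Delta(H+t)/n}\le CM^{-1/4}\Delta.\tag{9}$$
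For large $M_0$, (8) and (9) give (6) for these vertices. For vertices with $r_n(y)>a$, (6) is trivial.

*Peeling.* Take $M=2^jM_0$ for $j\ge0$. Since $\kappa\ge1$, the failure probabilities sum to at most $11e^{-\kappa}\sum_je^{1-\sqrt{2^jM_0}}\le\delta$ for large $M_0$. For each vertex $y$, use (6) with the smallest $j$ such that $y\in\mathcal F_\Delta$. This gives
$$r(y)-r_n(y)\le\tfrac12(r(y)-\beta)+\tfrac14M_0\psi_0,$$
which rearranges to the assertion. ■

**Proof of Theorem 8** We may assume $n>2d$, since otherwise $\psi\ge1/2$. The constraints are $Z_i=(X_i,U_i)$.

*The system for $p=\infty$.* Use Lemma 14 with $F^\varepsilon$ and $J=0$, so that $k=d$. Given $X=z$, the point $y=x$ violates the constraint with probability $\varphi_y(z)=F^\varepsilon(x,z)$. Put $\theta=1$, $\tilde y=\tilde x$ and $\hat y=\hat x$.

*The system for $p<\infty$.* Order $\mathcal Y=\mathbb X\times[0,1]$ by decreasing $\lambda$, then by $|x|$, then lexicographically. Say that $(x,\lambda)$ satisfies $(z,u)$ if
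$$F_\lambda(x,z)\le u\le2-\lambda.$$
Since $F_\lambda$ is nonincreasing in $\lambda$, the least solution of a feasible list uses the largest $\lambda\in[0,1]$ allowed by the right-hand inequalities. At most one entry determines this $\lambda$. By Lemma 14, at most $d$ further entries determine $x$. The relation is closed, so $L$ is Borel as before. This is a system of dimension $k=d+1$.

Given $X=z$, the violation probability is $\varphi_y(z)=(\lambda+F_\lambda(x,z))/2$. Put $\theta=1/2$, $\tilde y=(\tilde x,\tilde\lambda)$ and $\hat y=(\hat x,\hat\lambda)$.

*Common argument.* In both cases $\hat y$ is the least solution of the constraints that $\tilde y$ satisfies. So $\hat y$ is a vertex and $r_n(\hat y)\le r_n(\tilde y)$. Theorem 1 gives
$$\inf r=\theta\alpha,\qquad\theta R(\hat x)\le r(\hat y),\qquad\inf_yP_n\varphi_y=\theta\alpha_n,\qquad m:=P_n\varphi_{\tilde y}=\theta(\alpha_n+g).$$
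Let $\beta=\theta\alpha$ if $\theta\alpha\le1/2$, and $\beta=1-\bar V$ otherwise. With $v$ and $\psi_0$ as in Theorem 7, we have $\beta\le\theta\alpha\le\beta+\psi_0$.

Given the sample, $nr_n(\tilde y)$ is a sum of independent Bernoulli variables with mean $nm$. Its variance is at most $nm(1-m)\le n(v+|m-\beta|)$. By Bernstein's inequality, with probability at least $1-\delta$,
$$r_n(\tilde y)\le m+\tfrac12|m-\beta|+C\psi_0.$$
Together with Theorem 7, this shows that with probability at least $1-2\delta$,
$$0\le r(\hat y)-\beta\le2(m-\beta)+|m-\beta|+C\psi_0.\tag{10}$$

Next fix $y_0$ with $r(y_0)\le\beta+2\psi_0$. The variance of $\varphi_{y_0}(X)$ is at most $v+2\psi_0$. So with probability at least $1-\delta$,
$$\theta\alpha_n\le P_n\varphi_{y_0}\le\beta+C\psi_0.\tag{11}$$
By (10) and (11), $r(\hat y)-\beta\le3(m-\beta)_++C\psi_0\le3\theta g+C\psi_0$. Hence $R(\hat x)-\alpha\le3g+C\psi_0$.

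Inequality (10) also implies $m\ge\beta-C\psi_0$. Apply this to a measurable initial point with gap at most $\psi_0$. Such a point exists because a jointly lower semicontinuous function has measurable minimizers on compact sets. Combined with (11), this gives $|\alpha_n-\alpha|\le C\psi_0$. The total failure probability is at most $5\delta$, and replacing $\delta$ by $\delta/5$ changes only $C$.

If $\theta\alpha\le1/2$, then $\psi_0\le C\psi$ directly. Otherwise $\psi_0$ is the refined rate in the statement. In that case $\psi_0\le C\psi$ as well, because $\alpha>1/2$, $\bar V\log(e/\bar V)\le1$, and $(d/n)\log(e/\bar V)\le(d/n)\log(en/d)\le C\sqrt{d/n}$. ■

**Proof of Theorem 9** *(i)* The estimator does not depend on $\delta$, so the bounds of Theorem 8 can be integrated. The regret never exceeds $V=1-\alpha$.

If $\alpha\le1/2$, the claim follows from $V\log(1/V)\asymp\alpha$. If $\alpha>1/2$ and $nV\le d\log(e/V)$, then $\Psi(V)\asymp V$ and there is nothing to prove. In the remaining case $n>2d$ and $\bar V=V$, and the refined bound integrates to $C\sqrt{dV\log(e/V)/n}$.

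*(ii)* Let $m\ge2$. Take points $z_{ij}$ for $i\in[d]$ and $j\in[m]$, and two more points $z_+$ and $z_-$. Place them on the real line so that the closed intervals of radius $\ell\ge\varepsilon$ around them are disjoint. Let $F(x,z)=0$ if $z$ is in the interval around $z_+$, or if $z$ is in the interval around some $z_{ij}$ with $x_i=j$. Let $F=1$ otherwise. Assumption 2.1 holds, and $F^\varepsilon=F$ at the chosen points.

For $\sigma\in[m]^d$, define $P_\sigma$ by the masses

- $(\omega+\gamma)/d$ at each $z_{i\sigma_i}$, and $\omega/d$ at every other $z_{ij}$;
- $V-\omega-\gamma$ at $z_+$, and $1-V-(m-1)\omega$ at $z_-$.

The optimal risk is exactly $1-V$. The regret of $x$ is at least $\gamma W$, where $W$ is the fraction of coordinates with $x_i\ne\sigma_i$. If $\omega>0$ and $\sigma,\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma^{\otimes n},P_{\sigma'}^{\otimes n})=\frac{n\gamma}d\log\Big(1+\frac\gamma\omega\Big)\le\frac{n\gamma^2}{d\omega}.$$

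Let $\sigma$ be uniform. In each of the following cases the masses are nonnegative, $\gamma\le V/2$, and every estimator misses each $\sigma_i$ with probability at least $1/4$, even if it is told the other coordinates.

1. Take $m=2$, $\omega=0$ and $\gamma=\min\{V/2,d/(2n)\}$. With probability at least $1/2$, the point $z_{i\sigma_i}$ is not observed.
2. For $V<1$, take $m=2$, $\omega=\min\{V,1-V\}/2$ and $\gamma=\min\{\omega,\sqrt{d\omega/(2n)}\}$. The divergence is at most $1/2$, and Pinsker's inequality applies.
3. For $V<1/4$, take $m=\lfloor1/V\rfloor\ge4$, $\omega=V/2$ and $\gamma=\min\{\omega,\sqrt{d\omega\log m/(4n)}\}$. The divergence is at most $(\log m)/4$, and Fano's inequality applies.

Thus $\mathbb EW\ge1/4$, and so $W\ge1/8$ with probability at least $1/8$ for some $\sigma$. The largest available $\gamma$ is at least $c\Psi(V)$, and the first two cases suffice when $V\ge1/4$.

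It remains to realize the cases with $m=2$ by Euclidean balls. Take $\Xi=\mathbb R^d$ with the Euclidean norm and $F(x,z)=\mathbf 1\{|z-x|>1+\varepsilon\}$, so that $F^\varepsilon(x,z)=\mathbf 1\{|z-x|>1\}$. Let $z_+=0$, and let $z_{i1},z_{i2}=\pm b\,\mathbf e_i$, where $b=\sqrt{1+1/d}$ and $\mathbf e_i$ is the $i$th coordinate vector. No unit ball contains both points of a pair. For $s\in\{\pm1\}^d$, the unit ball centered at $s/(bd)$ contains $0$ and every $s_ib\,\mathbf e_i$, because
$$|s_ib\,\mathbf e_i-s/(bd)|^2=1-\frac1d+\frac1{d+1}\le1.$$
Spread the mass of $z_-$ evenly over at least $2/V$ points, at distance more than $2$ from each other and from the rest. A ball containing one of these has regret at least $V/2\ge\gamma$. Decode $\sigma_i$ according to whether the ball contains $b\,\mathbf e_i$. The regret is again at least $\gamma W$.

*(iii)* Use the construction on the real line with $V=1-\tau/2$. Under any admissible coupling, at most $(\varepsilon/\ell)^p$ of the mass moves farther than $\ell$. Hence $0\le R(x)-P_\sigma F(x,\cdot)\le(\varepsilon/\ell)^p$ for all $x$. Choose $\ell$ so that this is below $\min\{\tau/2,\gamma/16\}$. Then $\alpha\le\tau$, and the regret is at least $\gamma/16$ whenever $W\ge1/8$. ■

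**Proof of Theorem 10** Write $f_x=F^\varepsilon(x,\cdot)$. Use the system for $p=\infty$ from the proof of Theorem 8, with $\beta=\alpha$. Then $\rho(x,y)=P|f_x-f_y|$.

Let $R(x_j)\to\alpha$. By boundedness, a subsequence converges to some $x$. Along it, lower semicontinuity gives $P(f_x-f_{x_j})_+\to0$. Hence $x\in\mathcal M$ and
$$\rho(x_j,x)=2P(f_x-f_{x_j})_++R(x_j)-R(x)\to0.$$
So $\mathcal M$ is nonempty and
$$\sup_{x\in\mathcal F_\Delta}\rho(x,\mathcal M)\to0\quad\text{as }\Delta\to0.\tag{12}$$
By Lemma 5, the covering numbers of $(\mathcal M,\rho)$ grow at most polynomially. The canonical metric of $\mathbb G$ is at most $\sqrt\rho$, so Dudley's entropy bound gives a uniformly continuous version.

Take $\tilde x$ with $R_n(\tilde x)\le\alpha_n+1/n$. Let $\bar x$ be the least solution of the constraints $(X_i,\lceil nf_{\tilde x}(X_i)\rceil/n)$, $i\in[n]$. Then $R_n(\bar x)\le\alpha_n+2/n$. By Lemma 14, $\bar x$ is determined by at most $d$ pairs, each consisting of an index and a level in $\{0,1/n,\dots,1\}$. There are at most $(n+1)^{2d}$ such descriptions. Each feasible description gives a point that is independent of the observations it does not use.

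Hoeffding's inequality and a union bound over descriptions give $|R(\bar x)-R_n(\bar x)|=O_P(\sqrt{\log n/n})$. Also $\alpha_n\le\alpha+O_P(n^{-1/2})$. So for $\Delta=n^{-1/3}$, we have $\bar x\in\mathcal F_\Delta$ with probability tending to one. Define $\mathcal N$ and $\pi$ as in the proof of Theorem 7. Bernstein's inequality and the same union bound give
$$(P_n-P)(f_{\bar x}-f_{\pi\bar x})=O_P\big(\sqrt{\Delta\log n/n}\big)=o_P(n^{-1/2}).$$

Fix $w\in(0,1)$ and a finite $w$-net $\mathcal M_w\subseteq\mathcal M$. By Chebyshev's inequality, $(P_n-P)(f_y-f_{\pi y})=o_P(n^{-1/2})$ for each $y\in\mathcal M_w$. By (12), for large $n$ and $\bar x\in\mathcal F_\Delta$, some $y\in\mathcal M_w$ has $\rho(\pi\bar x,\pi y)\le4w$.

Apply Lemma 15 to $\{f_x:x\in\mathcal N\}$ with $a=1$ and $t=\log(e/w)$. Put $S_{n,w}=\min_{y\in\mathcal M_w}\sqrt n(P_n-P)f_y$. Since $\alpha_n-\alpha\ge(P_n-P)f_{\bar x}-2/n$, with probability at least $1-w-o(1)$ we have
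$$S_{n,w}-C\sqrt{wd\log(e/w)}-o_P(1)\le\sqrt n(\alpha_n-\alpha)\le S_{n,w}.$$
By the central limit theorem, $S_{n,w}$ converges in law to $\min_{\mathcal M_w}\mathbb G$. Let $w\to0$ and use the uniform continuity of $\mathbb G$. ■

**Proof of Corollary 12** Both $R$ and $R_n$ are lower semicontinuous, so their nonempty sublevel sets are compact and have least elements. Let $x_\tau$ be the least element of $\{R\le\tau\}$. By Bernstein's inequality, $R_n(x_\tau)\le\tau+\zeta$ with probability at least $1-\delta/2$. On this event $\hat x$ exists and $\hat x\preceq x_\tau$. This proves the bound on the cost, and also the bound on $R$ if $\hat x=x_\tau$.

Otherwise $\hat x$ lies in the deterministic set $\mathcal Y=\{x:x\prec x_\tau\}$, on which $R>\tau$. This set is an initial segment of the order, so it inherits the constraint system that Lemma 14 gives for $F^\varepsilon$. The least solution of the constraints satisfied by $\hat x$ belongs to $\{R_n\le\tau+\zeta\}$, and therefore equals $\hat x$. So $\hat x$ is a vertex. Theorem 7, with $\beta=\tau$ and confidence $\delta/2$, gives $R(\hat x)-\tau\le2\zeta+C\psi(\tau)\le C\psi(\tau)$. ■

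**Proof of Corollary 13** Apply Theorem 8 with $X=YA$, $F(x,z)=\mathbf 1\{\langle x,z\rangle<1\}$, $p=\infty$ and $\varepsilon=0$. We have $\operatorname{err}\le R$, and $R(tx)\to\operatorname{err}(x)$ as $t\to\infty$. Hence $\alpha=\tau$. A large multiple of $\tilde x$ minimizes $R_n$ and has margin at least $1$ on exactly the correctly classified examples. For this initial point $g=0$, and (2) is the stated vector. ■

**Proof of Proposition 2** We arrange for the empirical maximizer to encode the sample, a device used in lower bounds for stochastic convex optimization (Feldman, 2016; Burla and Livni, 2026).

Let $T\subset[0,1]$ consist of $15n+2$ numbers that are linearly independent over $\mathbb Q$, and put $z_t=(t,0,t^2)$. Let $P$ give mass $1/8$ to each of $z_{\min T}$ and $z_{\max T}$, and mass $1/(20n)$ to every other $z_t$. For $S=(t_1,\dots,t_n)\in T^n$, put
$$s_S=\frac1{2n}\sum_it_i,\qquad x_S=(0,-s_S,-s_S^2).$$
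By linear independence, $s_S$ determines which elements of $T$ occur in $S$.

Let $B$ be the convex hull of the points $z_t-x_S=(t,s_S,t^2+s_S^2)$, for $S\in T^n$ and $t$ occurring in $S$, together with the points $z_t+(0,0,1)$ for $t\in T$. Then $B\subseteq\{y:y_3\ge y_1^2+y_2^2\}$. Define
$$K(y)=\Big(1-\frac{\phi(y)}{30n}\Big)\mathbf 1_B(y),\qquad\phi(y)=y_3+(y_2-y_1)^2.$$
The function $\phi$ is convex and lies in $[0,3]$ on $B$, so $K$ is a unimodal kernel.

First let $\varepsilon=0$. With probability at least $1-2(7/8)^n\ge3/4$, the sample $S$ contains both extreme elements of $T$. Assume this. Since $n\widehat\Pi(x_S)>n-1$, every maximizer $x$ has $z_{t_i}-x\in B$ for all $i$. The two extreme observations force $x_1=0$. So $x=(0,-s,-b)$ with $b\ge s^2$, and
$$\sum_i\phi(z_{t_i}-x)=\sum_it_i^2+nb+\sum_i(s-t_i)^2.$$
On $\{b\ge s^2\}$ this is uniquely minimized at $s=s_S$ and $b=s_S^2$. Thus $x_S$ is the unique maximizer.

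If $t$ does not occur in $S$, then $z_t-x_S$ lies on the paraboloid $y_3=y_1^2+y_2^2$ and is not one of the points generating $B$. By strict convexity it lies outside $B$. Hence $\Pi(x_S)\le1/4+1/20$, while $\Pi((0,0,-1))\ge9/10$.

Now let $\varepsilon\downarrow0$. By upper semicontinuity and compact support, the maximizers of $\widehat\Pi$ converge to $x_S$. For unobserved $t$, the point $z_t-x_S$ has positive distance from $B$. So for small $\varepsilon$, every maximizer $x$ has $G(z_t-x)=0$ for all unobserved $t$, and the same two bounds hold. There are finitely many samples $S$, so one threshold on $\varepsilon$ works for all of them. ■
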